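\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{indentfirst}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_{2}}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of the multiplier representation in mean-field backward linear-quadratic control with random coefficients}
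\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Xiong, Xu and Yang that represents the optimal control of a mean-field backward stochastic linear-quadratic problem through extended Lagrange multipliers. The coefficients are bounded and random, the weights are nonnegative, and the control weight is uniformly positive. One linear variational problem, solved by the Riesz representation theorem, covers both the mean-field optimality system and the system with frozen expectations. The theorem then reduces to an orthogonal decomposition. The argument also shows that multipliers exist at the optimum, which the original proof leaves unproved. The equation for the optimal expectations is read on the set of attainable expectations, where its operators are defined; an example shows that this is necessary.
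\end{abstract}

\noindent\textbf{Keywords}: Mean-field control, backward stochastic differential equation, random coefficients, extended Lagrange multiplier, orthogonal projection.

\smallskip
\noindent\textbf{AMS Subject Classification}: 49N10, 60H10, 93E20.

\section{Introduction}

Fix $T>0$ and a real Brownian motion $W$ on a complete probability space $(\Omega,\cF,\mathbb{P})$, and write $\FF=\{\cF_t\}_{t\ge0}$ for its augmented natural filtration. The state $(Y,Z)$, with values in $\RR^n\times\RR^n$, obeys the mean-field backward stochastic differential equation (BSDE)
\begin{equation}\label{state}
\left\{\begin{aligned}
dY&=\{AY+\bar A\,\EE Y+Bu+\bar B\,\EE u+CZ+\bar C\,\EE Z\}\,ds+Z\,dW,\quad s\in[0,T],\\
Y(T)&=\xi .
\end{aligned}\right.
\end{equation}
Here $\xi$ is $\cF_T$-measurable and square integrable, and $u$ ranges over the space $\cU$ of square-integrable, progressively measurable $\RR^m$-valued processes. The cost of $u$ is
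\begin{equation}\label{cost}
\begin{aligned}
J(u)=\EE\Big\{\langle GY(0),Y(0)\rangle+\int_0^T\big[&\langle QY,Y\rangle+\langle RZ,Z\rangle+\langle Nu,u\rangle\\
&+\langle\bar Q\,\EE Y,\EE Y\rangle+\langle\bar R\,\EE Z,\EE Z\rangle+\langle\bar N\,\EE u,\EE u\rangle\big]ds\Big\}.
\end{aligned}
\end{equation}
The coefficients and weights are bounded and may be random. The weights are nonnegative, and $N$ is uniformly positive.

\medskip
\textbf{Problem (MF-BSLQ).} Given $\xi$, minimize $J$ over $\cU$.
\medskip

Backward linear-quadratic (LQ) problems with deterministic coefficients were solved by Lim and Zhou \cite{LZ} and, with mean-field terms, by Li, Sun and Xiong \cite{LSX}. Sun and Wang \cite{SW} allowed random coefficients but no mean-field terms, and they solved the optimality system by a Hilbert space argument.

When both features are present, the adjoint equation contains expectations of products, which do not factor. For forward equations, Wei, Yong and Yu \cite{WYY} regard such terms as operator coefficients; see also Wei and Yong \cite{WY}. Xiong and Xu \cite{XX} instead freeze the expectations, enforce the frozen values by deterministic ``extended'' Lagrange multipliers, and finally optimize over those values. Xiong, Xu and Yang \cite{XXY} carried this method over to Problem (MF-BSLQ). Their main theorem \cite[Theorem 3.9]{XXY} obtains the optimal control from two deterministic linear equations and a forward-backward system without mean-field terms.

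The only proof of that theorem known to us is the one in \cite{XXY}. It obtains the optimum from strict convexity and Mazur's theorem, derives the frozen system by perturbing the control, refers to arguments of \cite{XX} for three further lemmas, and expands the reduced cost in the sixteen entries of an operator matrix. It does not show that the equation for the multipliers has a solution.

Our proof writes the forward-backward system in a weak form, in which the adjoint process is just the Riesz representative of a linear functional. One lemma then solves both the frozen system and the original problem, and comparing the two weak forms exhibits a multiplier. The two deterministic equations turn out to express orthogonality to the variations of mean zero and to their orthogonal complement, so together they give optimality. We never have to solve an adjoint equation, differentiate a cost, or compute an entry of an operator matrix. The only tools are It\^o calculus, martingale representation, the contraction principle and the Riesz theorem.

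Several of the ideas have precedents. The formulation is that of \cite{XX,XXY}, and the restriction to attainable expectations and the null space of the constraint both occur in \cite[Lemma 2.2 and its proof]{XX}. Describing an adjoint process by duality with It\^o processes goes back to Bismut \cite{Bi}, and it underlies the transposition method of L\"u and Zhang \cite{LuZ}. Lemma \ref{lem:saddle} is an elementary case of Brezzi's saddle point theory \cite{Br}. The analogue of our multiplier formula \eqref{closure}, for a scalar forward problem with deterministic coefficients and cone constraints, appears in Li, Li, Li and Luo \cite[Lemma 4.1]{LLLL}. No result of these papers is assumed below. The Riccati decoupling in \cite[Section 5]{XXY} is not part of the main theorem there, and we do not treat it.

Section \ref{sec2} fixes notation and solves the state equation. Section \ref{sec3} states the theorem. Sections \ref{sec4} and \ref{sec5} deal with the frozen system and the constrained problem, and Section \ref{sec6} completes the proof.

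\section{Preliminaries}\label{sec2}

We work in the following spaces.
\begin{itemize}
\item $L^2_\FF(\RR^k)$ is the Hilbert space of square-integrable progressively measurable processes, with $\ip{f}{g}=\EE\int_0^T\langle f,g\rangle ds$ and norm $\|\cdot\|$. Thus $\cU=L^2_\FF(\RR^m)$.
\item $L^{2,c}_\FF(\RR^k)$ consists of the continuous adapted processes $f$ with $\EE\sup_s|f(s)|^2<\infty$. An element of $L^2_\FF(\RR^k)$ is identified with its continuous representative when it has one.
\item $\LL^2=L^2(0,T;\RR^{2n+m})$ is the subspace of deterministic elements of $L^2_\FF(\RR^{2n+m})$. The orthogonal projection onto it is $\EE$.
\end{itemize}
We put $\|\xi\|^2=\EE|\xi|^2$. Since $\cF_0$ is trivial, $G$ and $Y(0)$ are deterministic. The letter $K$ denotes constants that depend only on $T$, the coefficients and the weights. The hypotheses are:
\begin{itemize}
\item[\textbf{(H1)}] The $n\times n$ matrices $A,\bar A,C,\bar C$ and the $n\times m$ matrices $B,\bar B$ are bounded and progressively measurable.
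\item[\textbf{(H2)}] The weights $Q,\bar Q,R,\bar R,N,\bar N$ are bounded and progressively measurable, and $G$ is $\cF_0$-measurable. All are symmetric and nonnegative, and $N\ge\delta I_m$ for a constant $\delta>0$.
\end{itemize}
These are the hypotheses of \cite{XXY}, except that we do not require $R\ge\delta I_n$.

We stack the state and the control in a column $V=(Y,Z,u)$ and set
\[
F=(A\;\,C\;\,B),\quad \bar F=(\bar A\;\,\bar C\;\,\bar B),\quad
M=\diag(Q,R,N),\quad \bar M=\EE\diag(\bar Q,\bar R,\bar N).
\]
Let $\cV_\xi$ be the set of all $V\in L^{2,c}_\FF(\RR^n)\times L^2_\FF(\RR^n)\times\cU$ such that
\[
dY=\dot Y\,ds+Z\,dW,\qquad Y(T)=\xi,
\]
for some drift $\dot Y\in L^2_\FF(\RR^n)$. The drift and the control are free parameters:
\begin{equation}\label{free}
V\mapsto(\dot Y,u)\ \text{ is a bijection from $\cV_\xi$ onto }L^2_\FF(\RR^n)\times\cU .
\end{equation}
Indeed, $Y(t)=\EE[\xi-\int_t^T\dot Y\,ds\mid\cF_t]$, and $Z$ is given by the martingale representation of $\xi-\int_0^T\dot Y\,ds$. For two such triples $V=(Y,Z,u)$ and $v=(y,z,w)$, with any terminal values, define
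\begin{align*}
DV&=\dot Y-FV, & a(V,v)&=\langle GY(0),y(0)\rangle+\ip{MV}{v},\\
\bar DV&=DV-\bar F\,\EE V, & \bar a(V,v)&=a(V,v)+\ip{\bar M\,\EE V}{\EE v}.
\end{align*}
The solutions of \eqref{state} form the set
\[
\cS_\xi=\{V\in\cV_\xi:\bar DV=0\},
\]
and $J(u)=\bar a(V,V)$ for $V\in\cS_\xi$. We write $V\perp v$ when $\bar a(V,v)=0$.

The next lemma and its proof by weighted norms are standard; compare \cite{EPQ,BLP}.

\begin{lemma}\label{lem:state}
Assume (H1). Given $\xi$, $u\in\cU$ and $b\in L^2_\FF(\RR^n)$, exactly one $V\in\cV_\xi$ has control $u$ and satisfies $\bar DV=b$. Moreover,
$|Y(0)|+\|V\|\le K(\|\xi\|+\|u\|+\|b\|)$.
\end{lemma}

\begin{proof}
Take $c>\|F\|_\infty+\|\bar F\|_\infty$ and $\kappa=1+4c^2$, and let $\|f\|_\kappa^2=\EE\int_0^Te^{\kappa s}|f|^2ds$. Then $\|FV+\bar F\,\EE V\|_\kappa\le c\|V\|_\kappa$. For $V\in\cV_\xi$, It\^o's formula for $e^{\kappa s}|Y|^2$ and the inequality $2|Y||\dot Y|\le4c^2|Y|^2+|\dot Y|^2/(4c^2)$ give
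\begin{equation}\label{energy}
|Y(0)|^2+\|V\|_\kappa^2\le e^{\kappa T}\|\xi\|^2+\|u\|_\kappa^2+\frac{1}{4c^2}\|\dot Y\|_\kappa^2 .
\end{equation}
Fix $\xi$ and $u$. Applied to differences, \eqref{energy} shows that the map $\dot Y\mapsto FV+\bar F\,\EE V+b$, defined through \eqref{free}, is a contraction with constant $\frac12$. Its fixed point gives the unique $V$. For this $V$ the last term of \eqref{energy} is at most $\frac12\|V\|_\kappa^2+\|b\|_\kappa^2/(2c^2)$, and the estimate follows.
\end{proof}

\section{Main results}\label{sec3}

We recall the two steps of the construction in \cite{XXY} and then state the theorem.

\medskip
\noindent\textbf{Step 1: Prescribing the expectations.}
For $\eta=(\alpha,\beta,\gamma)\in\LL^2$, call $(\xi,\eta)$ \emph{attainable} if $\eta=\EE V$ for some $V\in\cS_\xi$. The attainable pairs form a vector space.

\medskip
\textbf{Problem (a).} For an attainable pair $(\xi,\eta)$, minimize $J(u)$ subject to $\EE Y=\alpha$, $\EE Z=\beta$ and $\EE u=\gamma$.
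\medskip

Replacing the expectations in \eqref{state} and \eqref{cost} by $\alpha,\beta,\gamma$, as in \cite{XXY}, gives the same constrained problem. With a multiplier $\lambda=(\lambda_1,\lambda_2,\lambda_3)\in\LL^2$ one associates the \emph{frozen system}
\begin{equation}\label{frozen}
\left\{\begin{aligned}
&dY=\{AY+\bar A\alpha+Bu+\bar B\gamma+CZ+\bar C\beta\}\,ds+Z\,dW,\\
&dX=-\{A^\top X-QY-\lambda_1\}\,ds-\{C^\top X-RZ-\lambda_2\}\,dW,\\
&Y(T)=\xi,\qquad X(0)=GY(0),\\
&Nu-B^\top X+\lambda_3=0 .
\end{aligned}\right.
\end{equation}
This is (3.6)--(3.7) of \cite{XXY}.

\begin{lemma}\label{lem:frozen}
Assume (H1) and (H2). For every $\xi$ and all $\eta,\lambda\in\LL^2$, system \eqref{frozen} has exactly one solution $(X^{\eta,\lambda},V^{\eta,\lambda})\in L^{2,c}_\FF(\RR^n)\times\cV_\xi$. It depends linearly on $(\xi,\eta,\lambda)$.
\end{lemma}

Hence $\EE V^{\eta,\lambda}=\cP(\xi,\eta)+\cL\lambda$ for linear operators $\cP$ and $\cL$. The requirement $\EE V^{\eta,\lambda}=\eta$ is the multiplier equation, (3.11) of \cite{XXY}:
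\begin{equation}\label{mult}
\eta=\cP(\xi,\eta)+\cL\lambda .
\end{equation}

\begin{lemma}\label{lem:a}
Assume (H1) and (H2). For every attainable pair $(\xi,\eta)$, Problem (a) has exactly one optimal triple $V_{\xi,\eta}$. It depends linearly on $(\xi,\eta)$.
\end{lemma}

\noindent\textbf{Step 2: Optimizing the expectations.}

\medskip
\textbf{Problem (b).} Minimize the cost of $V_{\xi,\eta}$ over all $\eta$ for which $(\xi,\eta)$ is attainable.
\medskip

Let $Y_{\xi,\eta}$ be the first component of $V_{\xi,\eta}$, and put
\begin{gather*}
\cO(\xi,\eta)=\big(V_{\xi,\eta},Y_{\xi,\eta}(0)\big),\qquad \mathbf I_0=\diag(0,1,1,1),\\
\cT=\diag(Q,R,N,G),\qquad \cW=\diag(0,\bar Q,\bar R,\bar N).
\end{gather*}
The equation for the optimal expectations, (3.18) of \cite{XXY}, is
\begin{equation}\label{normal}
\mathbf I_0\big(\cO^\top\cT\cO+\cW\big)(\xi,\eta)=0 .
\end{equation}
The domain of $\cO$ is the space of attainable pairs, and the transpose is taken on that domain. Thus \eqref{normal} means that $(\xi,\eta)$ is attainable and that, in the natural $L^2$ pairings,
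\begin{equation}\label{normalweak}
\big\langle\cT\cO(\xi,\eta),\cO(0,\zeta)\big\rangle+\big\langle\cW(\xi,\eta),(0,\zeta)\big\rangle=0
\quad\text{for every attainable }(0,\zeta).
\end{equation}

\begin{theorem}\label{main}
Assume (H1) and (H2). Problem (MF-BSLQ) has a unique optimal control $u^*$. Let $V^*=(Y^*,Z^*,u^*)$ be the optimal triple, and put $\eta^*=\EE V^*$.
\begin{itemize}
\item[(i)] Equation \eqref{normal}, in the sense of \eqref{normalweak}, has $\eta^*$ as its only solution. So does Problem (b).
\item[(ii)] Equation \eqref{mult} with $\eta=\eta^*$ has a solution $\lambda\in\LL^2$. More precisely, exactly one pair $(\eta,\lambda)\in\LL^2\times\LL^2$ satisfies both \eqref{mult} and
\begin{equation}\label{closure}
\lambda=\bar M\eta-\EE\big[\bar F^\top X^{\eta,\lambda}\big],
\end{equation}
and this pair has $\eta=\eta^*$.
\item[(iii)] Let $\lambda$ be any solution of \eqref{mult} with $\eta=\eta^*$, and put $X^*=X^{\eta^*,\lambda}$. Then $(X^*,Y^*,Z^*,u^*)$ is the unique solution of \eqref{frozen} with data $(\eta^*,\lambda)$. In particular,
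\[
u^*=N^{-1}\big(B^\top X^*-\lambda_3\big).
\]
\end{itemize}
\end{theorem}

This is \cite[Theorem 3.9]{XXY}, with the domain of $\cO$ made explicit and with the solvability of both deterministic equations included. The two remarks below explain these points and are not used in the proof.

\begin{remark}
In \cite[Lemma 3.3]{XXY} every $\eta$ is treated as attainable. This needs correcting, because $\EE Y$ is always continuous and ends at $\EE\xi$. Extending $\cO$ to all pairs and testing against all $\zeta$ does not help. Take $n=m=1$, $\xi=1$ and $\bar Q=R=N=1$, and let all other coefficients and weights vanish. Then $V^*=\eta^*=(1,0,0)$ and $\cT\cO(\xi,\eta^*)=0$. For any extension of $\cO$, the left side of \eqref{normal} at $\eta^*$ would be $(0,1,0,0)\ne0$. So the theorem is false without the restriction in \eqref{normalweak}. Part (ii) gives a second way to find $\eta^*$, which needs no restriction.
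\end{remark}

\begin{remark}
An attainable pair need not have a multiplier, so (ii) does require proof. Take $n=m=1$, $\xi=0$, $R=N=1$ and $B=\operatorname{sgn}W$, and let all other coefficients and weights vanish. The control $u=B$ attains $\eta(s)=(s-T,0,0)$. If $\lambda$ solved \eqref{mult}, the solution of \eqref{frozen} would satisfy $1=\EE[Bu]=\EE[X-B\lambda_3]=\EE X$ for a.e.\ $s$. This is impossible, since $\EE X$ is continuous and $X(0)=0$.
\end{remark}

\section{The proof of Lemma \ref{lem:frozen}}\label{sec4}

From now on (H1) and (H2) are in force. We first put the frozen system in weak form.

\begin{lemma}\label{lem:weak}
A pair $(X,V)\in L^2_\FF(\RR^n)\times\cV_\xi$ satisfies
\begin{equation}\label{weak}
DV=\bar F\eta,\qquad a(V,v)+\ip{\lambda}{v}+\ip{X}{Dv}=0\quad\text{for all }v\in\cV_0
\end{equation}
if and only if $X\in L^{2,c}_\FF(\RR^n)$ and $(X,V)$ solves \eqref{frozen}.
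\end{lemma}

\begin{proof}
The backward equation in \eqref{frozen} is $DV=\bar F\eta$. Put
\[
(p,q,r)=MV+\lambda-F^\top X,\qquad \hat X(t)=GY(0)+\int_0^tp\,ds+\int_0^tq\,dW .
\]
Then $\hat X\in L^{2,c}_\FF(\RR^n)$, and the remaining conditions in \eqref{frozen} say that $X=\hat X$ and $r=0$. For $v=(y,z,w)\in\cV_0$, It\^o's formula for $\langle\hat X,y\rangle$ gives
\[
0=\langle GY(0),y(0)\rangle+\ip{p}{y}+\ip{q}{z}+\ip{\hat X}{\dot y}.
\]
The stochastic integrals have mean zero because $\hat X,y\in L^{2,c}_\FF(\RR^n)$ and $q,z\in L^2_\FF(\RR^n)$. Consequently
\[
a(V,v)+\ip{\lambda}{v}+\ip{X}{Dv}=\ip{X-\hat X}{\dot y}+\ip{r}{w}.
\]
By \eqref{free}, $\dot y$ and $w$ are arbitrary. So this expression vanishes for all $v$ exactly when $X=\hat X$ and $r=0$.
\end{proof}

By Lemma \ref{lem:state} and (H2), the map $v=(y,z,w)\mapsto w$ is a linear bijection from $\cS_0$ onto $\cU$, and
\[
\delta\|w\|^2\le\bar a(v,v)\le K\|w\|^2,\qquad |y(0)|+\|v\|\le K\|w\|\qquad(v\in\cS_0).
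\]
Hence $(\cS_0,\bar a)$ is a Hilbert space, on which $y(0)$ and the inclusion into $L^2_\FF(\RR^{2n+m})$ are continuous.

\begin{lemma}\label{lem:saddle}
For all $\xi$, $b\in L^2_\FF(\RR^n)$ and $\ell\in\LL^2$, exactly one pair $(X,V)\in L^2_\FF(\RR^n)\times\cV_\xi$ satisfies
\begin{equation}\label{saddle}
\bar DV=b,\qquad \bar a(V,v)+\ip{\ell}{v}+\ip{X}{\bar Dv}=0\quad\text{for all }v\in\cV_0 .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:state}, the solutions of $\bar DV=b$ in $\cV_\xi$ form a translate of $\cS_0$. Condition \eqref{saddle} requires the functional $\varphi=\bar a(V,\cdot)+\ip{\ell}{\cdot}$ to vanish on $\cS_0$. By the Riesz theorem in $(\cS_0,\bar a)$, exactly one $V$ in the translate has this property. Fix this $V$.

For $f\in L^2_\FF(\RR^n)$, let $v_f\in\cV_0$ be the solution of $\bar Dv_f=f$ with zero control. Condition \eqref{saddle} requires $\varphi(v_f)=-\ip{X}{f}$ for all $f$. By Lemma \ref{lem:state} the functional $f\mapsto\varphi(v_f)$ is linear and bounded, so exactly one $X$ has this property.

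Finally, let $v\in\cV_0$ and $f=\bar Dv$. Then $v-v_f\in\cS_0$, so $\varphi(v)=\varphi(v_f)=-\ip{X}{\bar Dv}$. Thus $(X,V)$ satisfies \eqref{saddle}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:frozen}]
Set $b=\bar F\eta$ and $\ell=\lambda$. With these data, apply Lemma \ref{lem:saddle} to the problem whose barred coefficients and weights are all zero. For that problem \eqref{saddle} is \eqref{weak}, so Lemma \ref{lem:weak} gives existence and uniqueness. Linearity follows from uniqueness.
\end{proof}

\section{Solving Problem (a)}\label{sec5}

The variations that preserve the expectations form the closed subspace
\[
\cK=\{v\in\cS_0:\EE v=0\}
\]
of the Hilbert space $(\cS_0,\bar a)$.

\begin{proof}[Proof of Lemma \ref{lem:a}]
The triples admissible in Problem (a) form a translate of $\cK$. By the Riesz theorem in $\cK$, exactly one of them, say $V$, is orthogonal to $\cK$. It is the unique minimizer, since
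\begin{equation}\label{pyth}
\bar a(V+v,V+v)=\bar a(V,V)+\bar a(v,v)\qquad\text{whenever }V\perp v .
\end{equation}
Therefore
\begin{equation}\label{char}
V=V_{\xi,\eta}\quad\Longleftrightarrow\quad V\in\cS_\xi,\quad \EE V=\eta,\quad V\perp\cK .
\end{equation}
The conditions on the right are linear in $(V,\xi,\eta)$, which proves linearity.
\end{proof}

\section{The proof of Theorem \ref{main}}\label{sec6}

Let $(X^0,V^*)$ be the solution of \eqref{saddle} with $b=0$ and $\ell=0$. Then $\cS_\xi=V^*+\cS_0$, and $V^*$ is the only element of $\cS_\xi$ orthogonal to $\cS_0$. By \eqref{pyth}, it is the unique optimal triple of Problem (MF-BSLQ). In particular, $V_{\xi,\eta}=V^*$ if and only if $\eta=\eta^*$, and $\eta^*$ is the only solution of Problem (b).

\medskip
\noindent\emph{Proof of (i).} By the definitions of $\cO$, $\cT$ and $\cW$, the left side of \eqref{normalweak} is $\bar a(V_{\xi,\eta},V_{0,\zeta})$. Each $V_{0,\zeta}$ lies in $\cS_0$. Conversely, each $v\in\cS_0$ differs from $V_{0,\EE v}$ by an element of $\cK$, and $V_{\xi,\eta}\perp\cK$ by \eqref{char}. Hence, for attainable $(\xi,\eta)$,
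\[
\eqref{normalweak}\quad\Longleftrightarrow\quad V_{\xi,\eta}\perp\cS_0\quad\Longleftrightarrow\quad V_{\xi,\eta}=V^*\quad\Longleftrightarrow\quad\eta=\eta^* .
\]

\noindent\emph{Proof of (ii).} Given $(X,V)\in L^2_\FF(\RR^n)\times\cV_\xi$, set
\begin{equation}\label{subst}
\eta=\EE V,\qquad \lambda=\bar M\eta-\EE[\bar F^\top X].
\end{equation}
Then $\bar DV=DV-\bar F\eta$. Since $\EE$ is self-adjoint, we also have
\[
\bar a(V,v)+\ip{X}{\bar Dv}=a(V,v)+\ip{\lambda}{v}+\ip{X}{Dv}\qquad(v\in\cV_0).
\]
So, under \eqref{subst}, system \eqref{saddle} with $b=0$ and $\ell=0$ is the same as \eqref{weak}.

Taking $(X,V)=(X^0,V^*)$ in \eqref{subst} therefore gives a pair $(\eta^*,\lambda)$ for which $(X^0,V^*)$ solves the frozen system. This pair satisfies \eqref{mult} and \eqref{closure}. Conversely, if $(\eta,\lambda)$ satisfies these two equations, then \eqref{subst} holds for $(X,V)=(X^{\eta,\lambda},V^{\eta,\lambda})$. Hence $(X,V)=(X^0,V^*)$ by Lemma \ref{lem:saddle}, and \eqref{subst} determines $(\eta,\lambda)$.

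\medskip
\noindent\emph{Proof of (iii).} Put $V=V^{\eta^*,\lambda}$. Equation \eqref{mult} says that $\EE V=\eta^*$, so $\bar DV=DV-\bar F\eta^*=0$ and $V\in\cS_\xi$. For $v\in\cK$ we have $\EE v=0$, and therefore
\[
Dv=\bar Dv=0,\qquad \ip{\lambda}{v}=0,\qquad a(V,v)=\bar a(V,v).
\]
Thus \eqref{weak} gives $V\perp\cK$, and \eqref{char} gives $V=V_{\xi,\eta^*}=V^*$. Uniqueness is Lemma \ref{lem:frozen}, and the formula for $u^*$ is the last line of \eqref{frozen}. \qed

\begin{thebibliography}{99}

\bibitem{Bi} J.-M. Bismut, Conjugate convex functions in optimal stochastic control, \emph{J. Math. Anal. Appl.} 44 (1973), 384--404.

\bibitem{Br} F. Brezzi, On the existence, uniqueness and approximation of saddle-point problems arising from Lagrangian multipliers, \emph{RAIRO Anal. Num\'er.} 8 (1974), 129--151.

\bibitem{BLP} R. Buckdahn, J. Li and S. Peng, Mean-field backward stochastic differential equations and related partial differential equations, \emph{Stochastic Process. Appl.} 119 (2009), 3133--3154.

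\bibitem{EPQ} N. El Karoui, S. Peng and M. C. Quenez, Backward stochastic differential equations in finance, \emph{Math. Finance} 7 (1997), 1--71.

\bibitem{LLLL} J. Li, X. Li, Y. Li and S. Luo, Mean-field linear-quadratic control with input constraints, arXiv:2612.01600, 2026.

\bibitem{LSX} X. Li, J. Sun and J. Xiong, Linear quadratic optimal control problems for mean-field backward stochastic differential equations, \emph{Appl. Math. Optim.} 80 (2019), 223--250.

\bibitem{LZ} A. E. B. Lim and X. Y. Zhou, Linear-quadratic control of backward stochastic differential equations, \emph{SIAM J. Control Optim.} 40 (2001), 450--474.

\bibitem{LuZ} Q. L\"u and X. Zhang, Well-posedness of backward stochastic differential equations with general filtration, \emph{J. Differential Equations} 254 (2013), 3200--3227.

\bibitem{SW} J. Sun and H. Wang, Linear-quadratic optimal control for backward stochastic differential equations with random coefficients, \emph{ESAIM Control Optim. Calc. Var.} 27 (2021), article 46.

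\bibitem{WY} Q. Wei and J. Yong, Mean-field stochastic linear-quadratic control problems with random coefficients: an operator-theoretic Lyapunov-Riccati framework, arXiv:2612.20399, 2026.

\bibitem{WYY} Q. Wei, J. Yong and Z. Yu, Linear quadratic stochastic optimal control problems with operator coefficients: open-loop solutions, arXiv:1701.02833, 2017.

\bibitem{XX} J. Xiong and W. Xu, Mean-field stochastic linear quadratic control problem with random coefficients, arXiv:2406.04621, version of May 2025.

\bibitem{XXY} J. Xiong, W. Xu and Y. Yang, Linear-quadratic control for mean-field backward stochastic differential equations with random coefficients, arXiv:2503.00369, 2025.

\end{thebibliography}

\end{document}
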